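\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Convergence Rates for Online Distributed Linear Estimation\\ with Adversarial Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a server that estimates the mean of a random vector $X\in\bR^d$ from $N$ workers. Worker $j$ samples $a_j^\top X$, and up to $m$ workers report arbitrary values. Assuming finite variance and a null-space condition on the sensing matrix, Roy et al.\ (2026) obtained an error of order $\sqrt{N/T}$ after $T$ messages. Under the same assumptions, we obtain order $\sqrt{(d+m)/T}$, apart from an exponentially decaying transient, and we prove a matching lower bound. The results cover synchronous and asynchronous communication. A polynomial-time version of our method has a rate free of $N$ for all parameter values, and it attains the optimal rate when $N\ge md\min\{m,d\}$. We also show that the earlier algorithm does incur the factor $\sqrt N$, even with $d=2$ and one adversary. Finally, we give rates for every linear function of $\bE X$ that remains identifiable when the null-space condition fails.
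\end{abstract}

\section{Introduction}

In sensor networks and network tomography, a quantity of interest is measured through many different linear projections, each held by a different worker. Such systems often have far more workers than unknowns. This redundancy should protect against workers that lie, and it should also let the server average out noise. We ask whether both benefits can be had at once.

Concretely, worker $j\in[N]$ draws samples of $a_j^\top X$, where $a_j^\top$ is a row of a known matrix $A\in\bR^{N\times d}$. At most $m$ workers are adversarial. An estimate $x$ of $\mu:=\bE X$ is judged by its Euclidean error or by
\[
 f(x):=N^{-1}\|A(x-\mu)\|_1 .
\]
Ganesh et al.\ \cite{ganesh} proposed a two-timescale sign algorithm for this problem and proved its consistency under a null-space condition on $A$. Roy et al.\ \cite{roy} bounded its error after $T$ messages by a quantity of order $\sqrt{N/T}$. To our knowledge, this is the best finite-time bound under that condition. However, $\sqrt{N/T}$ is the accuracy with which a single worker knows its own mean. The bound thus shows no gain from pooling the workers.

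Related methods come from three areas: \emph{sparse error correction}, \emph{robust aggregation}, and \emph{robust regression}. None of them supplies this gain in the present setting.

Sparse error correction is the origin of the null-space condition, which characterizes exact $\ell_1$ decoding without noise \cite{candes,fawzi}. Halder et al.\ \cite{halder} determine what can be recovered for an arbitrary matrix, again without noise. Paul et al.\ \cite{paul} extend the sign algorithm to nonconvex optimization, with bounds that also grow with $N$.

Robust aggregation does benefit from additional workers when their data are identically distributed \cite{yin}. With heterogeneous workers, its guarantees require bounds on the dissimilarity of their gradients \cite{karimireddy}. They are not designed for workers that each see a single direction.

Robust regression applies once each worker's average is viewed as one response. Rates of the form we seek are known for well-spread designs, such as random rows with comparable second and fourth moments \cite{cherapanamjeri,pensia}. The null-space condition is much weaker. It allows one adversarial row to carry almost all the squared norm of a column of $A$ (Section~\ref{s:lower}). Chen et al.\ \cite{chen} allow general designs and show that convex losses can be suboptimal for them, but their corrupted rows are chosen at random. Baraud and Maillard \cite{baraud} bound the absolute loss for deterministic designs and heavy-tailed noise, in a model without adversarial responses.

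\textbf{Key contributions}: We improve the rate in the main theorem of \cite{roy} from $\sqrt{N/T}$ to $\sqrt{(d+m)/T}$ for every matrix that theorem covers (Theorem~\ref{thm:main}). We give two decoders. The first attains this rate in all regimes by exhaustive search. The second runs in polynomial time and pays an additional $\min\{md,N\}/\sqrt{NT}$. Theorem~\ref{thm:lower} shows that the new rate is minimax optimal and that no better analysis of the sign algorithm could yield it. Section~\ref{s:partial} treats partial recovery.

Several ingredients are borrowed. The first decoder adapts Yatracos' minimum-distance principle \cite{yatracos}. The second uses the leverage-reducing weights of Cohen et al.\ \cite{cohen} and robust gradient descent \cite{prasad,cherapanamjeri}, and its analysis uses Gaussian rounding in the spirit of \cite{depersin}. These tools are applied only to denoise the low-leverage measurements. A final $\ell_1$ fit then brings back the high-leverage rows, which is what lets us work under the null-space condition alone.

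\section{Setup and Main Result}

We describe the model, recall the result of \cite{roy}, and then present our algorithm and its guarantees. Throughout, $\|\cdot\|$ is the Euclidean norm and $\circ$ is the entrywise product. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. The letters $C,C_0,c$ denote positive universal constants.

\textbf{Goal and Setup:} There are $N\ge d$ workers. Those in a fixed unknown set $\cA\subseteq[N]$, with $|\cA|\le m$, send arbitrary values, which may depend on all the data. Each message of a worker $j\notin\cA$ is a fresh independent copy of $Y(j):=a_j^\top X$. There are two modes of communication.
\begin{itemize}
\item \textbf{Synchronous:} every worker sends one message per iteration.
\item \textbf{Asynchronous:} one worker, drawn uniformly and independently of everything else, sends one message per iteration.
\end{itemize}
The number of messages after $n$ iterations is $T_n:=nN$ in the first mode and $T_n:=n$ in the second. Define the margin
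\[
 \rho(h):=\frac1N\min_{|S|\le m}\Big[\|(Ah)_{S^c}\|_1-\|(Ah)_S\|_1\Big],\qquad h\in\bR^d .
\]
We use the following two assumptions of \cite{roy}.
\begin{itemize}
\item[$\cA_1$.] \textbf{\emph{Target vector}}: $|\mu(k)|\le\bar\mu$ and $\mathrm{Var}\,X(k)\le\bar\sigma^2$ for each $k\in[d]$.
\item[$\cA_2$.] \textbf{\emph{Observation matrix}}: $\rho(h)>0$ for each $h\neq0$.
\end{itemize}
As in \cite{roy}, let
\[
 \bar A:=\max_j\|a_j\|,\qquad \eta:=\min_{\|h\|=1}\rho(h),\qquad K:=1+\frac{2m\bar A}{N\eta},\qquad \Delta^2:=d\bar A^2(\bar\sigma^2+\bar\mu^2).
\]
Then $\bE Y(j)^2\le\Delta^2$. Let $\sigma^2$ be any upper bound on $\max_j\mathrm{Var}\,Y(j)$. The choice $\sigma^2=d\bar A^2\bar\sigma^2$ is always valid. We also set $\kappa:=\max_{h\ne0}\|Ah\|_1/(N\rho(h))$. Since $\|Ah\|_1\le N\rho(h)+2m\bar A\|h\|$, we have $1\le\kappa\le K$. By definition,
\begin{equation}\label{e:compare}
 \max\big\{f(x)/\kappa,\ \eta\|x-\mu\|\big\}\le\rho(x-\mu)\le f(x).
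\end{equation}

\textbf{Recap of results from \cite{roy}}: When worker $i$ sends the value $Y_{t+1}(i)$, the asynchronous sign algorithm sets
\begin{equation}\label{e:old}
\begin{aligned}
 x_{t+1}&=\Pi_\cX\big(x_t+\alpha_t a_i\sign(y_t(i)-a_i^\top x_t)\big),\\
 y_{t+1}(j)&=y_t(j)+\beta_t\big[NY_{t+1}(i)\one\{j=i\}-y_t(j)\big],\qquad j\in[N].
\end{aligned}
\end{equation}
Here $\Pi_\cX$ is the projection onto a compact convex set $\cX\ni\mu$, and we write $D_\cX:=\max_{x\in\cX}\|x-x_0\|$. For a fixed $r\in(0,1)$, the output $\tilde x_n$ is the $\alpha_t$-weighted average of $x_t$ over $\lceil rn\rceil\le t\le n$. The best bounds in \cite[Theorem~2.1]{roy} use
\begin{equation}\label{e:steps}
 \beta_t=1/(t+1),\qquad \alpha_t=1/\sqrt n\ \text{ or }\ \alpha_t=1/\sqrt{t+1}.
\end{equation}
After a correction explained in Remark~\ref{rem:K}, they are of the order
\begin{equation}\label{e:oldrate}
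 \bE f(\tilde x_n)=O\bigg(K\bigg[\Delta\sqrt{\frac N{T_n}}+\frac{D_\cX^2+\bar A^2}{\sqrt n}\bigg]\bigg).
\end{equation}
For the synchronous version, $\bar\mu$ is omitted from $\Delta$.

\textbf{Algorithm:} For each worker $j$, our server stores the number of messages received and their average $\bar y_n(j)$, taken to be $0$ before the first message. This costs $O(1)$ operations per message. The estimate $x_n$ is obtained by applying one of two decoders to $y=\bar y_n$. Ties are broken by a fixed measurable rule.

The \emph{minimum-distance decoder} uses the finite symmetric set and the seminorm
\[
 \cW:=\big\{(\sign(Ah))_{I^c}:h\in\bR^d,\ |I|\le2m\big\},\qquad \|u\|_\cW:=\max_{w\in\cW}w^\top u,
\]
where $\sign(0)=0$. It returns the first component of
\begin{equation}\label{e:md}
 (\hat x,\hat e)\in\arg\min\big\{\|y-Ax-e\|_\cW:\ x\in\bR^d,\ |\supp e|\le m\big\}.
\end{equation}
For each support this is a linear program bounded below, so a minimizer exists.

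The \emph{polynomial-time decoder} is Algorithm~\ref{alg}. Given the vectors $u_j$ built in its first step, it uses the set $\Theta:=\{\theta\in[0,1]^N:\sum_j\theta_j\le m\}$ and the seminorm
\[
 \Psi(\zeta):=\max\Big\{\sum_{j}|\zeta_j|\sqrt{\theta_j\,u_j^\top Pu_j}\ :\ \theta\in\Theta,\ P\succeq0,\ \tr P=1\Big\}.
\]
This seminorm bounds the influence that any $m$ entries of a residual vector $\zeta$ can have on a least-squares step. Step~\ref{st:weights} reduces the weights of high-leverage rows and depends only on $A$, $m$ and $\bar\kappa$. The loop runs robust least squares on the weighted rows. Step~\ref{st:final} combines the fitted values on low-leverage rows with the raw averages on the others.

\begin{algorithm}[t]
\caption{Polynomial-Time Decoder}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $y\in\bR^N$, $A$, $m$, and any $\bar\kappa\ge\kappa$. Put $\lambda=(N\bar\kappa)^{-2}$ and $J=\lceil\log_2(N\bar\kappa)\rceil$.
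\State\label{st:weights} Start from $\omega=\one\in\bR^N$, and write
\[
 \Omega=\mathrm{diag}(\omega),\qquad G=A^\top\Omega A+\lambda A^\top A,\qquad u_j=\sqrt{\omega_j}\,G^{-1/2}a_j .
\]
While some $j$ has $64m\|u_j\|^2>1$, halve one such $\omega_j$ and recompute. Then set $H=\{j:\omega_j<1\}$.
\State Choose $v^0\in\arg\min_x\|Ax-y\|_1$.
\For{$t=0,\dots,J-1$}
\State Set $r^t=\Omega^{1/2}(y-Av^t)$.
\State\label{st:theta} Find $\theta^t\in\Theta$ with $\Psi((\one-\theta^t)\circ r^t)\le2\min_{\theta\in\Theta}\Psi((\one-\theta)\circ r^t)$.
\State\label{st:v} Set $v^{t+1}=v^t+G^{-1}\big[A^\top\Omega^{1/2}((\one-\theta^t)\circ r^t)+\lambda A^\top A(v^0-v^t)\big]$.
\EndFor
\State\label{st:final} Set $y'=y_H+(Av^J)_{H^c}$ and return $\hat x\in\arg\min_x\|Ax-y'\|_1$.
\end{algorithmic}
\end{algorithm}

\textbf{Main results}: Let $R_n:=0$ in the synchronous mode and $R_n:=\Delta\exp(-n/(16N))$ in the asynchronous mode.

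\begin{theorem}\label{thm:main}
Suppose $\cA_1$ and $\cA_2$ hold. In either mode, for every adversarial strategy and every $n\ge1$,
\[
 \bE f(x_n)\le C\kappa\,\cE_n\qquad\text{and}\qquad \bE\|x_n-\mu\|\le C\cE_n/\eta,
\]
where $\cE_n$ is as follows.
\begin{enumerate}
\item (Minimum-distance decoder) $\displaystyle \cE_n=\sigma\sqrt{\frac{d+m}{T_n}}+R_n$.
\item (Polynomial-time decoder) $\displaystyle \cE_n=\sigma\sqrt{\frac{d+m}{T_n}}+\frac{\sigma\min\{md,N\}}{\sqrt{NT_n}}+R_n$.
\end{enumerate}
\end{theorem}

In the next result, an \emph{instance} consists of a law of $X$ with $\max_j\mathrm{Var}\,Y(j)\le\sigma^2$, a fixed set of at most $m$ adversaries, and their strategy. An \emph{estimator} is any function of the messages and their senders in the first $n$ iterations.

\begin{theorem}\label{thm:lower}
Fix $\sigma>0$. In each statement below, the matrix satisfies $\cA_2$.
\begin{enumerate}
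\item (Optimality of the rate) Let $N\ge C_0(d+m)$ and $\eta_0>0$. There is a matrix with $\eta=\eta_0$ and $\kappa\le18$ such that every estimator $x_n$ satisfies, on some instance,
\[
 \bE f(x_n)\ge\eta\,\bE\|x_n-\mu\|\ge c\,\sigma\sqrt{(d+m)/T_n}.
\]
This holds for $n\ge1$ in the synchronous mode and for $n\ge3N\ln(4N)$ in the asynchronous mode.
\item (Dependence on $K$) Let $d=2$, $m=1$, $K_0\ge5$, and let $N\ge10$ be even. There is a matrix with $\bar A\le\sqrt2$ and $K\le K_0$ such that, in either mode and for each $n\ge1$, every estimator satisfies $\bE f(x_n)\ge K_0\sigma/(25\sqrt{T_n})$ on some instance.
\item (Suboptimality of the sign algorithm) Let $d=2$, $m=1$, and let $N\ge257$ be odd. There are a matrix with $K\le5$, an instance, and a set $\cX$ for which \eqref{e:old}, with either choice in \eqref{e:steps}, satisfies
\[
 \liminf_{n\to\infty}\sqrt n\ \bE f(\tilde x_n)\ge\sigma\sqrt N/5 .
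\]
\end{enumerate}
\end{theorem}

\begin{remark}\textbf{(On the convergence rate)}:
The transient $R_n$ falls below $\sigma/\sqrt{T_n}$ after $O(N\log(2+N\Delta/\sigma))$ iterations. From then on, Statement~1 of Theorem~\ref{thm:main} improves \eqref{e:oldrate} by a factor of order at least $\sqrt{N/(d+m)}$. Neither of our bounds ever exceeds a constant multiple of \eqref{e:oldrate}, because $d+m\le2N$ and $R_n\le C\Delta\sqrt{N/n}$. Our bounds need no projection set, and their leading terms do not involve $\bar\mu$.

For $N\ge C_0(d+m)$ and past the transient, the two theorems identify the minimax Euclidean error, for the worst matrix with a given $\eta$, as $\sigma\eta^{-1}\sqrt{(d+m)/T_n}$ up to universal constants. The bound on $f$ is sharp when $\kappa$ is bounded, and its linear dependence on $\kappa$ is needed already for $d=2$ and $m=1$. We do not claim that the product $\kappa\sqrt{d+m}$ is needed when both factors are large.
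\end{remark}

\begin{remark}\textbf{(Synchronous vs.\ Asynchronous)}:
The asynchronous rate $\sigma\sqrt{(d+m)/n}$ does not degrade as workers are added. The synchronous rate $\sigma\sqrt{(d+m)/(Nn)}$ is a linear speed-up in $N$. The corresponding orders in \eqref{e:oldrate} are $\sqrt{N/n}$ and $1/\sqrt n$.
\end{remark}

\begin{remark}\textbf{(Decoder Choice)}:
Solving \eqref{e:md} by enumeration takes time exponential in $d+m$. Algorithm~\ref{alg} takes time polynomial in the input size and $\log\bar\kappa$ (Remark~\ref{rem:time}), so a very crude $\bar\kappa$ suffices. Its extra term is at most $\sigma\sqrt{md/T_n}$, which is free of $N$. That term is absorbed by the first one when $N\ge md\min\{m,d\}$, and for all $N$ when $m$ or $d$ is bounded.

One decoding costs much more than one step of \eqref{e:old}. However, decoding only at iterations $1,2,4,\dots$ merely replaces $n$ by $n/2$ in the bounds and takes $O(\log n)$ decoder calls in total.
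\end{remark}

\begin{remark}\label{rem:K}\textbf{(The factor $K$ in \eqref{e:oldrate})}:
As printed in \cite{roy}, $K$ multiplies only $D_\cX^2$. In the proof of their Theorem~3.1, the one-step inequality is multiplied by $K$, but the factor is kept on just one of its three terms. Restoring it gives \eqref{e:oldrate}.

The correction is necessary. In Statement~2 of Theorem~\ref{thm:lower}, take $\sigma=\bar\sigma=\bar\mu=1$, and let $\cX$ be the ball of radius $K_0^{-1/2}$ around $x_0=0$. The instances in its proof meet these constraints for large $n$. The printed bound is then $O(\sqrt{N/n})$ uniformly in $K_0$, which is impossible for large $K_0$.
\end{remark}

\section{Proof of Main Result}

We first state a bound for a single noisy vector and deduce Theorem~\ref{thm:main} from it. Let
\[
 \tau(h):=\frac1N\min_{|I|\le2m}\|(Ah)_{I^c}\|_1 .
\]

\begin{theorem}\label{thm:generic}
Let $y=A\mu+z+b+e$, where $\supp e\subseteq\cA$ and $z$ has independent centered coordinates of variance at most $s^2$. The vectors $b$ and $e$ may depend on $z$. Put
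\[
 \nu:=s\sqrt{(d+m)/N}+\bE\|b\|/\sqrt N .
\]
For every matrix $A$, the minimum-distance decoder satisfies
\begin{equation}\label{e:gen1}
 \bE\tau(\hat x-\mu)\le C\nu .
\end{equation}
Under $\cA_2$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{e:gen2}
 \bE\rho(\hat x-\mu)\le C\big[\nu+s\min\{md,N\}/N\big].
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k_j$ be the number of messages from worker $j$, and let $F:=\{j\notin\cA:k_j\ge T_n/(2N)\}$. Split $\bar y_n-A\mu$ into its parts $z$, $b$ and $e$ on $F$, $\cA^c\setminus F$ and $\cA$, respectively. Given the sequence of senders, $z$ satisfies the hypothesis of Theorem~\ref{thm:generic} with $s^2=2N\sigma^2/T_n$.

In the synchronous mode, $b=0$. In the asynchronous mode, Chernoff's bound gives $\bP(k_j<n/(2N))\le\exp(-n/(8N))$. For honest $j$, the conditional mean of $(\bar y_n(j)-a_j^\top\mu)^2$ is at most $\bE Y(j)^2\le\Delta^2$, whether or not $k_j=0$. Hence $\bE\|b\|\le\sqrt N R_n$ in both modes. Applying Theorem~\ref{thm:generic} conditionally and then averaging, we obtain \eqref{e:gen1} and \eqref{e:gen2} with
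\begin{equation}\label{e:nu}
 \nu\le\sigma\sqrt{2(d+m)/T_n}+R_n .
\end{equation}

Next, a set $I$ with $|I|\le2m$ is a disjoint union of sets $S_1,S_2$ of size at most $m$. Averaging the two inequalities $N\rho(h)\le\|Ah\|_1-2\|(Ah)_{S_i}\|_1$ gives $N\rho(h)\le\|(Ah)_{I^c}\|_1$. Thus $\rho\le\tau$, and both statements follow from \eqref{e:compare}.
\end{proof}

The proof of Theorem~\ref{thm:generic} uses three standard facts. Below, $\varepsilon_1,\dots,\varepsilon_N$ are independent uniform signs.
\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma~6.3]{lt}. For independent integrable processes $(Z_j(q))_q$, we have $\bE\sup_q\sum_j(Z_j(q)-\bE Z_j(q))\le2\bE\sup_q\sum_j\varepsilon_jZ_j(q)$.
\item \emph{Contraction} \cite[Theorem~4.12 and its proof]{lt}. If $\phi$ is $1$-Lipschitz with $\phi(0)=0$ and $q$ ranges over a bounded subset of $\bR^N$, then $\bE\sup_q\sum_j\varepsilon_j\phi(q_j)\le\bE\sup_q\sum_j\varepsilon_jq_j$.
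\item \emph{VC bound.} If $\mathcal S\subseteq2^{[N]}$ has VC dimension at most $d$ and $z$ is fixed, then $\bE\max_{S\in\mathcal S}\sum_{j\in S}\varepsilon_jz_j\le C\sqrt d\,\|z\|$. Indeed, in $L^2$ of the probability measure $(z_j^2/\|z\|^2)_j$, the indicators have $\delta$-covering number at most $(2/\delta)^{Cd}$ for $\delta<1$ \cite[Theorem~8.3.18]{vershynin}. Dudley's inequality \cite[Theorem~8.1.3]{vershynin} then gives the claim.
\end{itemize}

\subsection{Minimum-Distance Decoder}

The analysis in \cite{roy} measures the noise by $\|z\|_1$, which can be of order $sN$. The seminorm $\|z\|_\cW$ is much smaller, yet it still detects $Ah$ outside any $2m$ rows.

\begin{proof}[Proof of \eqref{e:gen1} in Theorem~\ref{thm:generic}]
Let $h=\hat x-\mu$, $I=\cA\cup\supp\hat e$ and $w=(\sign(Ah))_{I^c}\in\cW$. Then $w^\top e=w^\top\hat e=0$. Since $(\mu,e)$ is feasible in \eqref{e:md},
\begin{equation}\label{e:basic}
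 N\tau(h)\le w^\top Ah=w^\top(y-A\mu-e)-w^\top(y-A\hat x-\hat e)\le2\|z+b\|_\cW .
\end{equation}
We have $\|b\|_\cW\le\|b\|_1\le\sqrt N\|b\|$.

To bound $\|z\|_\cW$, let $\mathcal S$ be the family of sets $\{j:a_j^\top v>0\}$ with $v\in\bR^d$. Its VC dimension is at most $d$. Indeed, any $d+1$ rows satisfy a relation $\sum_j c_ja_j=0$ with some $c_j>0$, and a vector $v$ selecting exactly the rows with $c_j>0$ would give $\sum_jc_ja_j^\top v>0$.

Each $\sign(Av)$ is a difference of two indicators of sets in $\mathcal S$. Also, $\|z_I\|_1\le\sqrt{2m}\|z\|$ whenever $|I|\le2m$. Therefore
\[
 \|z\|_\cW\le\max_{S\in\mathcal S}\sum_{j\in S}z_j+\max_{S\in\mathcal S}\sum_{j\in S}(-z_j)+\sqrt{2m}\,\|z\| .
\]
Symmetrization and the VC bound give $\bE\|z\|_\cW\le C\sqrt{d+m}\,\bE\|z\|\le Cs\sqrt{N(d+m)}$. Substituting in \eqref{e:basic} proves the claim.
\end{proof}

\subsection{Polynomial-Time Decoder}

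Under $\cA_2$, the matrix $A$ has full column rank, so $G\succ0$. Let $U:=\Omega^{1/2}AG^{-1/2}$, whose rows are the $u_j^\top$. Then
\[
 Q:=I_d-U^\top U=\lambda G^{-1/2}A^\top AG^{-1/2}
\]
satisfies $0\preceq Q\preceq I_d$. In particular, $\|U\|_{\rm op}\le1$ and $\sum_j\|u_j\|^2\le d$.

We need three lemmas. The first is the usual stability estimate for $\ell_1$ decoding.

\begin{lemma}\label{lem:l1}
For any $y'\in\bR^N$, a minimizer $x$ of $\|Ax-y'\|_1$ satisfies $N\rho(x-\mu)\le2\|(y'-A\mu)_{\cA^c}\|_1$.
\end{lemma}
\begin{proof}
Put $h=x-\mu$ and $\zeta=y'-A\mu$. Optimality and the triangle inequality give
\[
 \|\zeta\|_1\ge\|Ah-\zeta\|_1\ge\|(Ah)_{\cA^c}\|_1-\|\zeta_{\cA^c}\|_1+\|\zeta_\cA\|_1-\|(Ah)_\cA\|_1 .
\]
Rearranging proves the claim.
\end{proof}

The second lemma is a regularized form of the reweighting argument in \cite{cohen}.

\begin{lemma}\label{lem:weights}
Step~\ref{st:weights} stops after $O(N\log(2N\bar\kappa))$ halvings, and $|H|\le128md$.
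\end{lemma}
\begin{proof}
If $m=0$, no weight is changed. Let $m\ge1$. Since $G\succeq\lambda A^\top A$ and $a_j^\top(A^\top A)^{-1}a_j\le1$, we have $\|u_j\|^2=\omega_ja_j^\top G^{-1}a_j\le\omega_j/\lambda$. Thus $\omega_j$ is halved only while it exceeds $\lambda/(64m)$, which proves the first claim.

The matrix $G$ only decreases, so $a_j^\top G^{-1}a_j$ only increases. For $j\in H$, we had $\|u_j\|^2>1/(64m)$ just before the last halving of $\omega_j$. Hence $\|u_j\|^2>1/(128m)$ at termination. Now use $\sum_j\|u_j\|^2\le d$.
\end{proof}

The third lemma collects the properties of $\Psi$. Note that $\Psi(\zeta)$ is nondecreasing in each $|\zeta_j|$.

\begin{lemma}\label{lem:psi}
For all $\zeta\in\bR^N$ and $\theta\in\Theta$,
\begin{equation}\label{e:psi1}
 \|U^\top(\theta\circ\zeta)\|\le\Psi(\zeta)\le\|\zeta\|/8 .
\end{equation}
If $\zeta$ has independent coordinates with $\bE\zeta_j^2\le s^2$, then
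\begin{equation}\label{e:psi2}
 \bE\Psi(\zeta)\le s\big(\sqrt m+\sqrt{2\pi d}\big).
\end{equation}
\end{lemma}
\begin{proof}
For a unit vector $v$, taking $P=vv^\top$ and using $\theta_j\le\sqrt{\theta_j}$ gives $\sum_j\theta_j\zeta_ju_j^\top v\le\Psi(\zeta)$. This is the first inequality in \eqref{e:psi1}. The second follows from Cauchy--Schwarz, since $\sum_j\theta_ju_j^\top Pu_j\le m\max_j\|u_j\|^2\le1/64$.

For \eqref{e:psi2}, fix $\gamma>0$ and let $\phi(q):=\max_{0\le t\le1}(t|q|-\gamma t^2/2)$. This function is $1$-Lipschitz, vanishes at $0$, and is at most $q^2/(2\gamma)$. Put $q_j(P):=|\zeta_j|(u_j^\top Pu_j)^{1/2}$. Since $\sqrt{\theta_j}\,q\le\phi(q)+\gamma\theta_j/2$,
\[
 \Psi(\zeta)\le\frac{\gamma m}2+\sup_P\sum_j\phi(q_j(P)).
\]
For each $P$, we have $\sum_j\bE\phi(q_j(P))\le s^2\tr(PU^\top U)/(2\gamma)\le s^2/(2\gamma)$. Symmetrization and contraction therefore give
\begin{equation}\label{e:psi3}
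 \bE\Psi(\zeta)\le\frac{\gamma m}2+\frac{s^2}{2\gamma}+2\,\bE\sup_P\sum_j\varepsilon_jq_j(P).
\end{equation}

Let $Z:=\sup_{\|v\|\le1}\sum_j\varepsilon_j|\zeta_ju_j^\top v|$, which is nonnegative. For $g\sim\mathcal N(0,P)$, we have $q_j(P)=\sqrt{\pi/2}\,\bE_g|\zeta_ju_j^\top g|$ and $\bE\|g\|\le1$. By homogeneity, $\sum_j\varepsilon_jq_j(P)\le\sqrt{\pi/2}\,Z$ for every $P$. A second use of contraction shows that
\[
 \bE Z\le\bE\Big\|\sum_j\varepsilon_j\zeta_ju_j\Big\|\le s\sqrt d .
\]
Substituting in \eqref{e:psi3} and taking the infimum over $\gamma$ proves \eqref{e:psi2}.
\end{proof}

\begin{proof}[Proof of \eqref{e:gen2} in Theorem~\ref{thm:generic}]
We first show that the loop contracts. Define
\[
 h^t:=G^{1/2}(\mu-v^t),\qquad \xi:=\Omega^{1/2}(z+b),\qquad \bar r^t:=Uh^t+\xi .
\]
Then $r^t=\bar r^t+\Omega^{1/2}e$, so $r^t$ and $\bar r^t$ agree outside $\cA$. Step~\ref{st:v} can be written as
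\begin{align}
 h^{t+1}&=h^t-U^\top\big((\one-\theta^t)\circ r^t\big)-Q(h^t-h^0)\notag\\
 &=U^\top\big[\bar r^t-(\one-\theta^t)\circ r^t\big]-U^\top\xi+Qh^0.\label{e:rec}
\end{align}
The vector in square brackets equals
\[
 \one_\cA\circ\bar r^t+(\theta^t)_{\cA^c}\circ\bar r^t-\one_\cA\circ(\one-\theta^t)\circ r^t .
\]
Both $\one_\cA$ and $(\theta^t)_{\cA^c}$ belong to $\Theta$. Moreover, comparing $\theta^t$ with $\one_\cA$ in Step~\ref{st:theta} gives
\[
 \Psi\big((\one-\theta^t)\circ r^t\big)\le2\Psi\big((\bar r^t)_{\cA^c}\big)\le2\Psi(\bar r^t).
\]
By \eqref{e:psi1}, the first term in \eqref{e:rec} thus has norm at most $4\Psi(\bar r^t)\le\|h^t\|/2+4\Psi(\xi)$.

Let $B:=\|A(v^0-\mu)\|$. Then $\|Qh^0\|\le\|Q^{1/2}h^0\|=\sqrt\lambda B$, and so
\[
 \|h^{t+1}\|\le\tfrac12\|h^t\|+4\Psi(\xi)+\|U^\top\xi\|+\sqrt\lambda B .
\]
We have $\|h^0\|\le\sqrt2B$ because $G\preceq2A^\top A$, and $2^{-J}\le\sqrt\lambda$ by the choice of $J$. Lemma~\ref{lem:l1} gives $B\le\|A(v^0-\mu)\|_1\le2\kappa\|z+b\|_1$, so that $\sqrt\lambda B\le2\|z+b\|_1/N$. Iterating the last display yields
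\[
 \|h^J\|\le8\Psi(\xi)+2\|U^\top\xi\|+8\|z+b\|_1/N .
\]

We now separate the contributions of $z$ and $b$ by the triangle inequality. By \eqref{e:psi1}, that of $b$ is at most $C\|b\|$. For $z$, we apply \eqref{e:psi2} to $\Omega^{1/2}z$, and we use $\bE\|U^\top\Omega^{1/2}z\|^2\le s^2d$ and $\bE\|z\|_1\le Ns$. This gives $\bE\|h^J\|\le C\sqrt N\nu$.

It remains to analyze Step~\ref{st:final}. Since $\omega_j=1$ outside $H$, we have $\|(A(v^J-\mu))_{H^c}\|\le\|h^J\|$. By Lemma~\ref{lem:l1},
\[
 N\rho(\hat x-\mu)\le2\|z_H\|_1+2\|b\|_1+2\sqrt N\,\|h^J\| .
\]
The set $H$ does not depend on the data, so $\bE\|z_H\|_1\le s|H|$. Lemma~\ref{lem:weights} and the bound $|H|\le N$ complete the proof.
\end{proof}

\begin{remark}[Running time]\label{rem:time}
Besides matrix operations, Algorithm~\ref{alg} solves two linear programs and $J$ convex problems in Step~\ref{st:theta}. The value $\Psi(\zeta)$ is the maximum of $\zeta^\top w$ over $(w,\theta,P)$ with $w_j^2\le\theta_ju_j^\top Pu_j$. This is a semidefinite program, and its solution also provides a subgradient. Hence Step~\ref{st:theta} can be carried out by the ellipsoid method.

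To see what accuracy suffices, let $m\ge1$ and let $\chi$ be the $(m+1)$-th largest of the numbers $|r^t_j|\,\|u_j\|$. If $\chi=0$, the indicator of the nonzero ones is an exact minimizer. Otherwise, any $\theta\in\Theta$ has $1-\theta_j\ge1/(m+1)$ at one of the top $m+1$ indices. The minimum is then at least $\chi/(m+1)$, and this additive accuracy is enough. For $m=0$ the step is trivial.
\end{remark}

\section{Proof of Lower Bounds}\label{s:lower}

We use Le Cam's two-point bound \cite[Chapter~2]{tsybakov} in the following form. Suppose that two laws of the observations are within total variation $1/2$, and that the corresponding means are at distance $D$ in some seminorm. Then the two expected errors of any estimator, in that seminorm, average to at least $D/4$. By Pinsker's inequality, a Kullback--Leibler (KL) divergence of at most $1/2$ suffices. We write $\mathbf e_k$ for the $k$-th basis vector and $g$ for a standard normal variable.

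\subsection{Optimality of the Rate}

\begin{proof}[Proof of Statement~1 in Theorem~\ref{thm:lower}]
\emph{The matrix.} Let $A$ have independent uniform $\pm1$ entries. For a unit vector $h$, we have $\bE(a_j^\top h)^4\le3$, so H\"older's inequality gives $\bE|a_j^\top h|\ge1/\sqrt3$. By symmetrization and contraction,
\[
 \bE\sup_{\|h\|\le1}\big(\bE\|Ah\|_1-\|Ah\|_1\big)\le2\sqrt{Nd}.
\]
Comparison with a Gaussian matrix gives $\bE\|A\|_{\rm op}\le\sqrt{\pi/2}\,(\sqrt N+\sqrt d)\le3\sqrt N$ \cite[Theorem~7.3.1]{vershynin}. Both random quantities are nonnegative. By Markov's inequality, some realization has the supremum at most $6\sqrt{Nd}$ and $\|A\|_{\rm op}\le9\sqrt N$. For this matrix and every unit $h$, we get $\|Ah\|_1\le9N$ and
\[
 \rho(h)\ge\frac{\|Ah\|_1-2\sqrt m\,\|Ah\|}{N}\ge\frac1{\sqrt3}-6\sqrt{\frac dN}-18\sqrt{\frac mN}\ge\frac12,
\]
provided $C_0$ is large enough. Thus $\eta\ge1/2$ and $\kappa\le18$.

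Changing the signs of rows does not affect these bounds, so we may assume that the first column is $\one$. Replacing $(A,X)$ by $(tA,X/t)$ multiplies $\eta$ by $t$ and leaves the observations and $\kappa$ unchanged. It therefore suffices to show, for this matrix, that the worst-case Euclidean error is at least $c\sigma\sqrt{d/T_n}$ and at least $c\sigma\sqrt{m/T_n}$.

\emph{The dimension term.} We follow Assouad's method. Let $X=\mu+\sigma g\,\mathbf e_1$ with $\mu\in\{\pm\delta\}^d$ and $\delta=\sigma/(2\sqrt{T_n})$, and let all workers be honest. Flipping one coordinate of $\mu$ shifts the mean of each message by $\pm2\delta$. The resulting KL divergence is $2T_n\delta^2/\sigma^2=1/2$. Averaged over $\mu$, the expected error in each coordinate is thus at least $\delta/2$. Since $\|h\|\ge\|h\|_1/\sqrt d$, some $\mu$ has $\bE\|x_n-\mu\|\ge(\sigma/4)\sqrt{d/T_n}$.

\emph{The adversarial term.} We adapt the usual rare-jump construction from robust mean estimation. Let $m\ge1$ and $p=m/(8T_n)$. In the first scenario, all workers are honest, and $X$ equals $(\sigma/\sqrt p)\mathbf e_1$ with probability $p$ and $0$ otherwise. Its mean is $\sigma\sqrt p\,\mathbf e_1$, and $\mathrm{Var}\,Y(j)\le\sigma^2$.

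Draw each worker's list of samples in advance. Let $S$ be the set of workers with a nonzero value among their first $\lfloor2T_n/N\rfloor$ samples. Then $\bE|S|\le m/4$, so $\bP(|S|>m)\le1/4$. In the second scenario, $X\equiv0$. If $|S|\le m$, the workers in $S$ are adversarial and replay their lists. Otherwise all workers are honest.

Use the same senders in both scenarios. The observations then coincide unless $|S|>m$ or some worker sends more than $2T_n/N$ messages. The latter is impossible in the synchronous mode. In the asynchronous mode, it has probability at most $N\exp(-n/(3N))\le1/4$ by Chernoff's bound. Hence one scenario has expected error at least $\sigma\sqrt p/4$. The lists are independent of the senders, so the second scenario is a mixture of instances, each with a fixed adversarial set. Some instance therefore has expected error at least $\sigma\sqrt p/4$.
\end{proof}

\subsection{Matrices with a High-Leverage Row}

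Both remaining statements use $m=1$ and the following family. For $M\ge4$ and $\gamma\in(0,1]$, let $A^{\ell,\gamma}$ consist of $\ell$ rows $(1,0)$, followed by a block $I_+$ of $M$ rows $(\gamma/M,1)$ and a block $I_-$ of $M$ rows $(-\gamma/M,1)$. The two blocks contribute
\[
 W(h):=2\max\{\gamma|h_1|,M|h_2|\}
\]
to $\|Ah\|_1$, and each of their rows contributes at most $W(h)/4$.

Suppose that $\ell=2$ or $(\ell,\gamma)=(1,1)$. Checking the two kinds of singleton $S$ gives $N\rho(h)\ge W(h)/2\ge\gamma\|h\|/\sqrt2$. Since $\bar A\le\sqrt2$, assumption $\cA_2$ holds with $K\le1+4/\gamma\le5/\gamma$. Note also that $M/N\ge2/5$.

\begin{proof}[Proof of Statement~2 in Theorem~\ref{thm:lower}]
Take $A^{2,\gamma}$ with $\gamma=5/K_0$, and let $\delta=M\sigma/(\gamma\sqrt{T_n})$. Let $X=\mu+\sigma g\,\mathbf e_2$, where $\mu=0$ or $\mu=\delta\mathbf e_1$. In both cases, worker~1 always sends $0$ and worker~2 always sends $\delta$. Exactly one of them is adversarial in each case.

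The other messages are Gaussian, with means that differ by $\pm\gamma\delta/M$ between the two cases. The KL divergence is thus at most $T_n\gamma^2\delta^2/(2M^2\sigma^2)=1/2$. The two values of $\mu$ are at distance at least $2\delta/N$ in the norm $\|A\cdot\|_1/N$. In one of the cases, therefore,
\[
 \bE f(x_n)\ge\frac{\delta}{2N}\ge\frac{\sigma}{5\gamma\sqrt{T_n}}=\frac{K_0\sigma}{25\sqrt{T_n}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Statement~3 in Theorem~\ref{thm:lower}]
Take $A^{1,1}$, so that $M\ge128$. Let $X=\sigma g\,\mathbf e_2$ and $\cX=[0,1]\times[-1,1]$. Worker~1 is adversarial and always sends $2$. Put $s_t:=\sigma\sqrt{N/t}$, and let $\Phi$ be the standard normal distribution function.

With $\beta_t=1/(t+1)$, the value $y_t(j)$ is $N/t$ times the sum of worker $j$'s messages. The law of $y_t$ does not depend on $(\alpha_t)$. We have $y_t(1)\to2$ almost surely. By the multivariate central limit theorem, $(y_t(j)/s_t)_{j>1}$ converges in law to a standard Gaussian vector.

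Let $V_t^\pm$ be the uniform distance between $\Phi$ and the empirical distribution function of $(y_t(j)/s_t)_{j\in I_\pm}$. This is a bounded continuous function of those $M$ values. For independent standard normal values, it exceeds $u$ with probability at most $2\exp(-2Mu^2)$ \cite{massart}. Consequently,
\begin{equation}\label{e:ks}
 \limsup_{t\to\infty}\ 2\,\bE(V_t^++V_t^-)\le4\sqrt{\pi/(2M)}<1/2 .
\end{equation}

Write $x_t=(p_t,q_t)$, and let $D_t\in[-1,1]$ be the first coordinate of $a_i\sign(y_t(i)-a_i^\top x_t)$. Let $F_t^\pm(u):=M^{-1}\sum_{j\in I_\pm}\sign(y_t(j)-u)$. This function is within $2V_t^\pm$ of $1-2\Phi(u/s_t)$ for all $u$. Since $p_t\ge0$ and $\Phi'\le1/2$,
\begin{align*}
 N\,\bE[D_t\mid x_t,y_t]&=\sign(y_t(1)-p_t)+F_t^+(q_t+p_t/M)-F_t^-(q_t-p_t/M)\\
 &\ge1-2\cdot\one\{y_t(1)\le1\}-2(V_t^++V_t^-)-\frac{2p_t}{Ms_t}.
\end{align*}
By \eqref{e:ks}, we get $N\bE D_t\ge1/2-2\bE p_t/(Ms_t)$ for all $t$ beyond a threshold that does not depend on $n$.

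The projection onto $\cX$ acts coordinatewise. When $\alpha_t\le1/2$, it lowers the first coordinate only if $p_t>1/2$, and then by at most $\alpha_t$. Hence $p_{t+1}\ge p_t+\alpha_tD_t-2\alpha_tp_t$. For large $n$ and $\lceil rn\rceil\le t\le n$, we have $s_t\ge s_n$ and $2N\le1/(Ms_n)$, so
\[
 \bE p_{t+1}-\bE p_t\ge\frac{\alpha_t}{N}\Big[\frac12-\frac{3\,\bE p_t}{Ms_n}\Big].
\]
Summed over this range of $t$, the left side is at most $1$, while $\sum_t\alpha_t\to\infty$. It follows that $\liminf_n\bE\tilde x_n(1)/s_n\ge M/6$. Finally, $f(x)\ge3|x(1)|/N$, and thus $\liminf_n\bE f(\tilde x_n)/s_n\ge M/(2N)\ge1/5$.
\end{proof}

\section{Beyond Full Recoverability}\label{s:partial}

The bound \eqref{e:gen1} holds for every matrix, so it remains useful when $\cA_2$ fails. For a matrix $L$ with $d$ columns, consider the condition
\begin{equation}\label{e:ident}
 Lh=0\quad\text{whenever}\quad|\supp(Ah)|\le2m .
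\end{equation}
This condition characterizes when $L\mu$ can be recovered from noiseless measurements \cite[Proposition~1]{halder}; see also \cite{fawzi} for $L=I_d$. The same condition gives a finite-time rate under noise.

\begin{theorem}\label{thm:partial}
Suppose $\cA_1$ and \eqref{e:ident} hold. Then there is a finite $\Lambda$ such that $\|Lh\|\le\Lambda\tau(h)$ for all $h$. For any such $\Lambda$, in either mode, the minimum-distance decoder satisfies
\[
 \bE\|L(x_n-\mu)\|\le C\Lambda\Big[\sigma\sqrt{(d+m)/T_n}+R_n\Big].
\]
\end{theorem}
\begin{proof}
For $|I|\le2m$, the kernel of $h\mapsto(Ah)_{I^c}$ lies in that of $L$. Hence $Lh=B_I(Ah)_{I^c}$ for some matrix $B_I$, and $\Lambda=N\max_I\|B_I\|_{\rm op}$ has the required property. The bound now follows from \eqref{e:gen1} and \eqref{e:nu}, neither of which uses $\cA_2$.
\end{proof}

\begin{remark}
The decoder does not depend on $L$, so one estimate serves all identifiable linear functions. This includes the projected component that \cite[Section~5.2]{roy} recovers without noise. Indeed, their relaxed condition implies $\rho(h)>0$ whenever that component of $h$ is nonzero, and \eqref{e:ident} follows because $\rho\le\tau$.
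\end{remark}

\section{Conclusions and Future Directions}

Under the null-space condition and finite variance, the minimax rate after $T$ messages is $\sqrt{(d+m)/T}$. The factor $\sqrt N$ in the earlier rate is a limitation of the sign algorithm, and it can always be removed in polynomial time. Two questions remain open. The first is whether a polynomial-time decoder can attain the minimax rate for every admissible matrix when $N<md\min\{m,d\}$. The second is the exact joint dependence of $\bE f$ on $\kappa$, $d$ and $m$ when all three are large.

\end{document}
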